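\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\sech}{sech}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\opp}{\mathrm{opp}}
\newtheorem*{theorem}{Theorem}

\title{Control with learning on the fly:\\ an elementary solution of the toy problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Fefferman, Guill\'en Pegueroles,
  Rowley and Weber on steering a Brownian particle with unknown drift over a
  finite time interval. The theorem says that worst-case additive,
  multiplicative and fuel tax regret are each minimized by an explicit Bayesian
  strategy with a normal prior, or by a limit of such strategies. Our proof
  completes one square and computes one covariance. It uses no Bellman
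  equation, filtering theory or stochastic integral. It also shows, for every
  horizon, that the priors previously found numerically exist and are unique.
\end{abstract}

\section{Motivation and introduction}

We consider a controller that has to act on a system while it is still learning
the dynamics, and whose time is limited. Exact solutions of such problems are
rare. Fefferman, Guill\'en Pegueroles, Rowley and Weber~\cite{FGRW} found one
for a particle with an unknown constant drift. For three notions of regret, the
best course is to act as if the drift had been drawn from a centered normal
distribution of a suitable (possibly infinite) variance.

The derivation in~\cite{FGRW}, which we cite in its arXiv version, passes
through three partial differential equations: a Bellman equation for known
drift, a second one for the Bayesian problem, and an equation for the cost of
the Bayesian strategy at a fixed drift. Each is reduced by an ansatz to a
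system of ordinary differential equations. The posterior distribution comes
from a limit of discrete-time likelihoods, and the required variance is located
numerically. Gurevich, Goswami, Fefferman and Rowley~\cite{GGFR} extend the
additive and multiplicative results to several dimensions and noisy sensors.
They use a Kalman filter and nine coupled moment equations, and they too locate
the prior numerically.

This article obtains all three costs from a single identity, valid for every
strategy of finite cost. The identity shows that the regret of a Bayesian
strategy is a bias term plus a variance term. These move in opposite directions
as the prior widens, so the intermediate value theorem supplies the prior.

The tools have a long history. Completing the square is a standard method of
linear-quadratic control~\cite{Astrom}. The closest use of it is by Fiechtner
and Blanchet~\cite{FB1,FB2}, who rewrite additive regret as a weighted
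estimation error. They work in discrete time with a bounded set of disturbance
moments, and their exact solutions are within the class of affine policies.
Proving minimaxity by means of Bayes rules of constant risk, or their limits, is
classical in statistics; see \cite{HL} and \cite[Chapter~5]{LC}. Minimax
control with an incompletely known disturbance law was studied by Trybu{\l}a
and Szajowski~\cite{TS}. The statistic~$\xi$ below, the strategies, and the
plan of making the regret constant all come from~\cite{FGRW}. What we add is
the elementary route through the continuous-time problem, together with the
existence and uniqueness assertions in parts (c) and~(d) of the theorem, which
is stated in Section~\ref{sec:results}. Its proof relies on none of the works
just cited.

\section{The toy problem}
\label{sec:problem}

Fix times $0\le T_0<T$, and let $W$ be a standard Brownian motion. A particle
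with drift $a\in\mathbb{R}$ and control $u$ has position
\begin{equation}
  \label{eq:dyn}
  q(t)=\int_0^t\big(a+u(\tau)\big)\,d\tau+W(t).
\end{equation}
The control must vanish before time~$T_0$. At fuel price $\lambda>0$, its
expected cost is
\begin{equation*}
  J^\lambda=E\int_{T_0}^T(q^2+\lambda u^2)\,dt,
\end{equation*}
which is finite exactly when $E\int u^2\,dt<\infty$. As in~\cite{FGRW}, units
are chosen so that the noise intensity and our own fuel price are both~$1$.

For a controller that remembers its own actions, watching $q$ is the same as
watching
\begin{equation*}
  \xi(t)=q(t)-\int_0^t u(\tau)\,d\tau=at+W(t),
\end{equation*}
which the control does not affect. A \emph{strategy} is a measurable rule, the
same for all~$a$, that computes $u(t)$ from $t$, the path
$(\xi(\tau))_{\tau\le t}$, and possibly some independent coin flips. It need
not be linear, Markov or bounded. In uniqueness statements we identify
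strategies whose controls agree almost surely for almost all $(a,t)$.

We will define strategies by feedback laws $u=-k(t)q-f(t)$ on $[T_0,T]$. Here
$k$ is a continuous function, $f(t)$ is computed from the past of~$\xi$, and
$E\int f^2\,dt<\infty$. Such a law determines a unique control, of finite cost,
because $y=q-\xi$ must solve the linear equation $\dot y=-k(y+\xi)-f$ with
$y(T_0)=0$.

\section{Criteria for optimality}
\label{sec:criteria}

In this section we recall the questions posed in~\cite{FGRW}. We write
$J_\Q(a)$ for the expected cost of a strategy $\Q$ at drift~$a$ and fuel
price~$1$.

\subsection{Known parameter}

Our opponent may use a rule that depends on~$a$. Its least expected cost at
fuel price $\lambda$ is denoted $J^\lambda_\opp(a)$, and we put
$J_\opp=J^1_\opp$.

\subsection{Bayesian control}

A strategy is \emph{Bayesian} for a prior probability measure $\mu$ if it
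minimizes $\int J_\Q(a)\,d\mu(a)$.

\subsection{Agnostic control}

The \emph{additive} and \emph{multiplicative regret} of $\Q$ are
\begin{equation*}
  \AR_\Q(a)=J_\Q(a)-J_\opp(a),\qquad \MR_\Q(a)=J_\Q(a)/J_\opp(a).
\end{equation*}
We wish to minimize their suprema over $a\in\mathbb{R}$, denoted $\AR^*_\Q$ and
$\MR^*_\Q$. The \emph{fuel tax regret} is the least $\lambda$ for which some
strategy satisfies $J_\Q(a)\le J^\lambda_\opp(a)$ for every~$a$.

\subsection{A unique Bayesian strategy cannot be improved}

Suppose $\B$ is the only Bayesian strategy for some prior. Then
\begin{equation}
  \label{eq:principle}
  J_\Q(a)\le J_\B(a)\ \text{ for all }a\qquad\Longrightarrow\qquad \Q=\B,
\end{equation}
since integrating the inequality shows that $\Q$ is Bayesian as well.

\section{Control with a known parameter}
\label{sec:known}

In this section we fix $a$ and compute the cost of an arbitrary control with
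$E\int u^2\,dt<\infty$. For such a control, $Eq(t)^2$ is bounded on $[0,T]$.
Squaring~\eqref{eq:dyn}, and using $x(t)^2=2\int_0^t\dot x\,x\,d\tau$ for
$x=q-W$, we get
\begin{equation*}
  q(t)^2=2\int_0^t\big(a+u(\tau)\big)\big(q(\tau)+W(t)-W(\tau)\big)\,d\tau+W(t)^2 .
\end{equation*}
The increment $W(t)-W(\tau)$ has mean zero and is independent of $u(\tau)$. By
Fubini's theorem, $Eq$ and $Eq^2$ are therefore absolutely continuous, with
\begin{equation}
  \label{eq:moments}
  \frac{d}{dt}Eq=E[a+u],\qquad \frac{d}{dt}Eq^2=2E[(a+u)q]+1 .
\end{equation}

The functions
\begin{equation*}
  k(t)=\frac{1}{\sqrt\lambda}\tanh\frac{T-t}{\sqrt\lambda},\qquad
  g(t)=1-\sech\frac{T-t}{\sqrt\lambda}
\end{equation*}
vanish at $T$ and satisfy
\begin{equation}
  \label{eq:kg}
  \dot k=k^2-1/\lambda,\qquad \dot g=k(g-1),\qquad 2g-g^2=\lambda k^2 .
\end{equation}
Let $V(t)=E[kq^2+2gaq]$. By \eqref{eq:moments} and~\eqref{eq:kg}, for almost
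every~$t$,
\begin{align*}
  \dot V&=E\big[(k^2-1/\lambda)q^2+2k(g-1)aq+2(kq+ga)(a+u)\big]+k\\
        &=E\big[(u+kq+ga)^2-u^2-q^2/\lambda\big]+\lambda k^2a^2+k .
\end{align*}
Integrating over $[T_0,T]$ and using $V(T)=0$, we obtain the basic identity
\begin{equation}
  \label{eq:square}
  J^\lambda=\lambda V(T_0)+\int_{T_0}^T(\lambda^2k^2a^2+\lambda k)\,dt
  +\lambda E\int_{T_0}^T(u+kq+ga)^2\,dt .
\end{equation}
Since $q(T_0)=\xi(T_0)$, only the last term depends on the control, and the
feedback $u=-kq-ga$ makes it zero. So the first two terms add up to
$J^\lambda_\opp(a)$, which is a quadratic polynomial in~$a$.

When $T_0=0$ we have $V(T_0)=0$. Writing
$h_\lambda(t)=\sqrt\lambda\tanh(t/\sqrt\lambda)$, we find
\begin{equation}
  \label{eq:opp}
  J^\lambda_\opp(a)=A(\lambda)a^2+C(\lambda),\qquad
  A(\lambda)=\int_0^Th_\lambda^2\,dt,\quad C(\lambda)=\int_0^Th_\lambda\,dt .
\end{equation}
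For $t>0$, the value $h_\lambda(t)$ increases strictly to $t$ as
$\lambda\to\infty$, because $(\tanh x)/x$ increases strictly to $1$ as
$x\downarrow0$. Hence $A$ and $C$ are positive, continuous and strictly
increasing, and $A(\lambda)\to T^3/3$.

From here on, $k$ and $g$ are taken with $\lambda=1$:
\begin{equation*}
  k(t)=\tanh(T-t),\qquad g(t)=1-\sech(T-t).
\end{equation*}
For any $T_0$, identity~\eqref{eq:square} then reads
\begin{equation}
  \label{eq:regret}
  \AR_\Q(a)=E\int_{T_0}^T(u+kq+ga)^2\,dt\qquad\text{whenever }J_\Q(a)<\infty .
\end{equation}

\section{The Bayesian strategy for a normal prior}
\label{sec:bayes}

In this section $a$ is random and independent of $W$ and the coin flips. Its
law $\mu_s$ is normal, with mean zero and variance $\sigma^2=1/s$. Put
\begin{equation}
  \label{eq:error}
  \bar a(t)=\frac{\xi(t)}{t+s},\qquad e(t)=a-\bar a(t)=\frac{sa-W(t)}{t+s}.
\end{equation}
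The error $e(t)$ has mean zero and variance $1/(t+s)$. For $\tau\le t$,
\begin{equation*}
  (t+s)\,E[e(t)\xi(\tau)]=E\big[(sa-W(t))(a\tau+W(\tau))\big]=\tau-\tau=0 .
\end{equation*}
As these variables are jointly normal, $e(t)$ is independent of everything the
controller has seen by time~$t$. Thus $u+kq+ga$ is the sum of the independent
terms $u+kq+g\bar a$ and $ge$. If $\int J_\Q\,d\mu_s<\infty$,
averaging~\eqref{eq:regret} gives
\begin{equation}
  \label{eq:bayes}
  \int\AR_\Q\,d\mu_s=E\int_{T_0}^T(u+kq+g\bar a)^2\,dt+\int_{T_0}^T\frac{g^2}{t+s}\,dt .
\end{equation}
For all other strategies the left side is infinite. Therefore the unique
Bayesian strategy for $\mu_s$ is
\begin{equation}
  \label{eq:Bs}
  \B_s:\qquad u(t)=-k(t)\,q(t)-g(t)\,\frac{\xi(t)}{t+s}\qquad(T_0\le t\le T).
\end{equation}
If $T_0>0$, the same formula with $s=0$ defines a strategy $\B_0$. It is the
limit of the Bayesian strategies as $\sigma\to\infty$.

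\section{Performance at a fixed parameter value}
\label{sec:performance}

Now let $a$ be a fixed number again. Under $\B_s$ we have $u+kq+ga=ge$, so
\eqref{eq:regret} and~\eqref{eq:error} give
\begin{equation}
  \label{eq:perf}
  \AR_{\B_s}(a)=\alpha(s)a^2+\gamma(s),\qquad
  \alpha(s)=\int_{T_0}^T\frac{s^2g^2}{(t+s)^2}\,dt,\quad
  \gamma(s)=\int_{T_0}^T\frac{t\,g^2}{(t+s)^2}\,dt .
\end{equation}
This includes $s=0$ when $T_0>0$.

Suppose $T_0=0$, and let $s$ run from $0$ to~$\infty$. Both integrands are
strictly monotone in~$s$ for $0<t<T$. Hence $\alpha$ increases continuously and
strictly from $0$ to $\int_0^Tg^2\,dt$, while $\gamma$ decreases continuously
and strictly from $\infty$ to~$0$. The infinite limit is $\int_0^Tg^2\,dt/t$,
which diverges because $g(0)>0$.

\section{Results for the three agnostic problems}
\label{sec:results}

We can now state the result of~\cite{FGRW}, with existence and uniqueness
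added, and finish its proof.

\begin{theorem}
  Let $0\le T_0<T$, and let $\B_s$ be the strategy~\eqref{eq:Bs}.
  \begin{enumerate}
  \item[(a)] For $s>0$, the unique Bayesian strategy for the centered normal
    prior of variance $1/s$ is~$\B_s$. Its additive regret is given
    by~\eqref{eq:perf}.
  \item[(b)] If $T_0>0$, then $\B_0$ minimizes worst-case additive regret. Its
    additive regret at every $a$ is
    \begin{equation*}
      R=\int_{T_0}^T\frac{(1-\sech(T-t))^2}{t}\,dt,
    \end{equation*}
    which diverges logarithmically as $T_0\to0$. If $T_0=0$, every strategy has
    $\AR^*_\Q=\infty$.
  \item[(c)] Let $T_0=0$. Exactly one $s>0$ makes $\MR_{\B_s}(a)$ independent
    of~$a$, namely the solution of
    \begin{equation}
      \label{eq:mr}
      \alpha(s)/A(1)=\gamma(s)/C(1).
    \end{equation}
    This $\B_s$ is the unique minimizer of worst-case multiplicative regret,
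    and the minimum is $1+\alpha(s)/A(1)$.
  \item[(d)] Let $T_0=0$. Exactly one pair $s>0$, $\lambda>1$ makes
    $J_{\B_s}(a)=J^\lambda_\opp(a)$ for all~$a$, namely the solution of
    \begin{equation}
      \label{eq:fuel}
      A(\lambda)=A(1)+\alpha(s),\qquad C(\lambda)=C(1)+\gamma(s).
    \end{equation}
    This $\lambda$ is the fuel tax regret, and $\B_s$ is the only strategy that
    attains it.
  \end{enumerate}
\end{theorem}

Part (a) was proved in Sections \ref{sec:bayes} and~\ref{sec:performance}.

\subsection{Minimizing additive regret}

By~\eqref{eq:perf}, $\AR_{\B_0}(a)=R$ for all $a$ when $T_0>0$. For any
$T_0\ge0$, any strategy $\Q$ and any $s>0$, formula~\eqref{eq:bayes} gives
\begin{equation*}
  \AR^*_\Q\ge\int\AR_\Q\,d\mu_s\ge\int_{T_0}^T\frac{g^2}{t+s}\,dt .
\end{equation*}
As $s\downarrow0$ the right side increases to~$R$, which is infinite if
$T_0=0$. Since $g^2$ is Lipschitz, $R=g(0)^2\log(1/T_0)+O(1)$ as $T_0\to0$.
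This proves~(b).

\subsection{Minimizing multiplicative regret}

By \eqref{eq:opp} and~\eqref{eq:perf},
\begin{equation}
  \label{eq:ratio}
  \MR_{\B_s}(a)=1+\frac{\alpha(s)a^2+\gamma(s)}{A(1)a^2+C(1)},
\end{equation}
and this is constant exactly when \eqref{eq:mr} holds. The function
$\alpha(s)/A(1)-\gamma(s)/C(1)$ increases continuously and strictly from
$-\infty$ to a positive limit, so it has exactly one zero~$s$. For that~$s$,
the inequality $\MR^*_\Q\le\MR^*_{\B_s}$ says that $J_\Q(a)\le J_{\B_s}(a)$ for
all~$a$. By~\eqref{eq:principle}, it forces $\Q=\B_s$. This proves~(c).

\subsection{Minimizing fuel tax regret}

By \eqref{eq:opp} and~\eqref{eq:perf}, the identity $J_{\B_s}=J^\lambda_\opp$
is equivalent to~\eqref{eq:fuel}. From~\eqref{eq:kg} we have $k^2+g^2=2g$ and
$|\dot g|\le k\le T-t$, so that $2g\le(T-t)^2$. Consequently
\begin{equation*}
  A(1)<A(1)+\alpha(s)<\int_0^T(k^2+g^2)\,dt\le\frac{T^3}{3}
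  =\lim_{\lambda\to\infty}A(\lambda).
\end{equation*}
The first equation of~\eqref{eq:fuel} thus has a unique solution
$\lambda(s)>1$, which is continuous and increasing in~$s$. The second equation
becomes
\begin{equation*}
  C(\lambda(s))-C(1)=\gamma(s).
\end{equation*}
Both sides are continuous. The left side is positive and increasing, and the
right side decreases strictly from $\infty$ to~$0$. They therefore agree at
exactly one~$s$; put $\lambda=\lambda(s)$.

Suppose that $J_\Q\le J^{\lambda'}_\opp$ for all $a$, where
$\lambda'\le\lambda$. Then
$J_\Q\le J^{\lambda'}_\opp\le J^\lambda_\opp=J_{\B_s}$, so $\Q=\B_s$
by~\eqref{eq:principle}. Since $J^\lambda_\opp$ is strictly increasing
in~$\lambda$, it follows that $\lambda'=\lambda$. This proves~(d), and
completes the proof of the theorem.\qed

\subsection{Short and long horizons}

Two limits stated without proof in~\cite{FGRW} follow from the same formulas.
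Fix $s>0$ and let $T_0=0$. By~\eqref{eq:ratio}, $\MR^*_{\B_s}-1$ is the larger
of $\alpha/A(1)$ and $\gamma/C(1)$, where $A(1)=T-\tanh T$ and
$C(1)=\log\cosh T$.

As $T\to0$, the bound $g\le T^2/2$ gives $\alpha,\gamma=O(T^5)$, whereas
$A(1)\sim T^3/3$ and $C(1)\sim T^2/2$. As $T\to\infty$, the bound $g\le1$ gives
$\alpha\le s$ and $\gamma\le\log(1+T/s)$, whereas $A(1)\sim C(1)\sim T$. Thus
$\MR^*_{\B_s}\to1$ at both ends.

Moreover, $\gamma\to\infty$ as $T\to\infty$, because $g\ge1-\sech1$ on
$[0,T-1]$. For large $T$ we then have $\alpha/A(1)<\gamma/C(1)$, so the root
of~\eqref{eq:mr} exceeds our arbitrary~$s$. Hence the optimal $\sigma$ tends to
zero as $T\to\infty$.

\section{Conclusions and further questions}

The opponent's cost, the Bayesian strategy and its performance all came from
identity~\eqref{eq:square}. The answers agree with those of~\cite{FGRW}. In the
notation used there, with $T_0=0$,
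\begin{equation*}
  E_2=k,\quad E_1=2g,\quad E_0^\lambda(0)=A(\lambda),\quad
  E_\sharp^\lambda(0)=C(\lambda),\quad F_0(0)=\alpha,\quad F_\sharp(0)=C(1)+\gamma .
\end{equation*}
The plots in~\cite{FGRW}, and the figures of $17\%$ and $\lambda\approx1.3$
read from them, are thus numerical evaluations of \eqref{eq:mr},
\eqref{eq:fuel} and~\eqref{eq:ratio}. We have not repeated those computations.

Nothing is gained by admitting nonanticipating feedback laws in $q$ for which
\eqref{eq:dyn} has only a weak solution. Section~\ref{sec:known} applies to
them unchanged. If $\int u^2\,dt<\infty$ almost surely, Girsanov's theorem
\cite[Section~7.2]{LS} says that the law of $q$ on $[0,t]$ has density
$\exp\big(\int_0^t(a+u)\,dq-\frac12\int_0^t(a+u)^2\,d\tau\big)$ with respect to
Wiener measure restricted to $\{\int_0^tu^2\,d\tau<\infty\}$. The parameter
enters only through the factor $\exp(a\xi(t)-a^2t/2)$. Under the prior $\mu_s$,
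the error $e(t)$ is therefore again centered normal with variance $1/(t+s)$
given the past of~$q$, and \eqref{eq:bayes} still holds.

The proof is short because the control has no influence on what we learn. That
fails for the dynamics $dq=(aq+u)\,dt+dW$ studied in~\cite{CEFR}, and our
argument does not apply there. A nearer question concerns the vector problem
of~\cite{GGFR}, where \eqref{eq:mr} becomes a matrix equation for the prior
covariance. Our monotonicity argument is one-dimensional, and it would be good
to know when that equation has a solution.

\end{document}
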